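# The Nash Regret of Decentralized One-Sample Frank-Wolfe in Coalition Formation: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** When selfish agents repeatedly form coalitions, their cumulative distance from stability is measured by *Nash regret*. The main theorem of Cohen and Agmon (2026) states that their one-sample algorithm, D1S-FW, has Nash regret $O(n^4\sqrt T+n^4\log(nT/\delta))$ with probability at least $1-\delta$, for $n$ agents and $T$ rounds. We show that this theorem is **false as stated**, so it cannot be proved at full strength. We then give a short proof of a corrected theorem for the same algorithm and step sizes. If the agents start near the uniform strategy and break ties toward their least likely coalition, the regret is $O(n^2\log n\,\sqrt T)$ whenever $\delta\ge e^{-\sqrt T/(6000n)}$. Removing any one of these three conditions makes the published bound false. Finally, a different elementary algorithm meets the published bound for every $\delta$ and ends in an approximately Nash stable partition.

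## 1 Introduction

Students who choose a study room each evening see who else came and how useful the session was. They do not see the other rooms, or how much each companion contributed. From this information alone, they would like to settle into groups that nobody wishes to leave.

Cohen and Agmon (2026) model such situations as repeated *hedonic games* with bandit feedback, and propose *Decentralized One-Sample Frank-Wolfe* (D1S-FW). Their algorithm permits any full-support initialization and leaves tie-breaking unspecified. Their Theorem 4.1 asserts that, for all $T\ge2$ and $\delta\in(0,1]$, with probability at least $1-\delta$,

$$\mathcal R^T\le O\big((n+n^3+n^4)\sqrt T+n^4\log(nT/\delta)\big).\tag{1}$$

The published argument combines optimal design, Bernstein's inequality, a momentum recursion and smoothness of a potential function. It fails at equation (87) of their Appendix E, which bounds by $1/T$ a sum of $T$ terms that are each at least $1$.

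**Our Contributions.** We compute the gradient estimator of D1S-FW exactly and find that only the *sign* of the latest utility matters. One drift inequality and Markov's inequality then prove (1), with a better dependence on $n$, under conditions on the initialization, the ties and $\delta$ (Section 4). None of the four tools above is needed, and we use no lemma of Cohen and Agmon. Three counterexamples show that none of the conditions can be dropped (Section 5). Lastly, we recover the bound for all $\delta$ by changing the algorithm (Section 6).

## 2 Related Work

Bogomolnaia and Jackson (2002) used a potential function to show that symmetric additively separable hedonic games have Nash stable partitions. D1S-FW first appeared in Cohen and Agmon (2025), and we know of no independent proof or earlier correction of (1). It builds on the Frank-Wolfe method of Cui et al. (2022), which has Nash regret $\tilde O(T^{5/6})$ in congestion games, and on the momentum estimator of Zhang et al. (2020). Dong et al. (2024) obtain expected Nash regret $O(T^{4/5})$ in potential games with one sample per round.

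The weaknesses we find have precedents. Hassani et al. (2017) show that a Frank-Wolfe method can fail with raw stochastic gradients, and Karimireddy et al. (2019) give counterexamples for sign-based updates. Tie-breaking is known to affect the speed of fictitious play (Daskalakis and Pan 2014).

Our proof follows the exponential drift method of Hajek (1982). Our sum of exponential weights is of the kind used for balanced allocations by Peres et al. (2010). Section 6 uses the explore-then-settle pattern of multi-player bandits (Rosenski et al. 2016; Lugosi and Mehrabian 2018). Cohen (2026) learns Nash stable outcomes from offline data, including uniformly sampled data. Table 1 summarizes the bounds.

**Table 1.** The published claim and the results proved here.

| Algorithm | Conditions | Nash regret | Status |
|---|---|---|---|
| D1S-FW | Full-support start, any $\delta$ | Bound (1) | False (Section 5) |
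| D1S-FW | Near-uniform start, balanced ties, $\delta\ge e^{-\sqrt T/(6000n)}$ | $O(n^2\log n\,\sqrt T)$ | Theorem 4.3 |
| D1S-FW | Near-uniform start, balanced ties, any $\delta$ | $O(n^2\log n\,\sqrt T+n^3\log^2(1/\delta))$ | Theorem 4.3 |
| Explore-then-Settle | Any $\delta$ | $O(n^2\sqrt T)$ | Theorem 6.1 |

## 3 Preliminaries

There are $n\ge2$ agents, $n$ candidate coalitions and $T\ge2$ rounds. At time $t$, each agent $i$ independently draws a coalition $x_i^t\in[n]$ from her **mixed strategy** $\varphi_i^t$. Each pair of agents has a mutual utility $v_{i,j}^t=v_{j,i}^t\in[-1,1]$, drawn independently from a fixed unknown distribution with mean $d_{i,j}$. Agent $i$ observes the members of her coalition and her total utility

$$v_i^t=\sum_{j\ne i:\ x_j^t=x_i^t}v_{i,j}^t.$$

In particular, an agent who is alone receives $0$.

Under a joint strategy $\boldsymbol\varphi$, coalition $\ell$ is worth $U_i(\ell)=\sum_{j\ne i}d_{i,j}\varphi_j(\ell)$ to agent $i$. The **gap** and the **Nash regret** are

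$$\operatorname{Gap}(\boldsymbol\varphi)=\max_i\sum_\ell\varphi_i(\ell)\Big(\max_kU_i(k)-U_i(\ell)\Big),\qquad \mathcal R^T=\sum_{t=1}^T\operatorname{Gap}(\boldsymbol\varphi^t).$$

A joint strategy is **$\varepsilon$-Nash stable** if its gap is at most $\varepsilon$. Since $U_i(k)-U_i(\ell)\le\sum_j|\varphi_j(k)-\varphi_j(\ell)|$,

$$\operatorname{Gap}(\boldsymbol\varphi)\le\min\Big\{n,\ \sum_{j,\ell}\big|\varphi_j(\ell)-\tfrac1n\big|\Big\}=\min\Big\{n,\ 2\sum_{j,\ell}\big(\varphi_j(\ell)-\tfrac1n\big)_+\Big\}.\tag{2}$$

Thus uniform play has gap zero, as Cohen and Agmon (2026, Remark 1) observe.

We write $\mathbf e_\ell$ for a standard basis vector and $\mathbb E_t$ for expectation given the rounds before $t$. Logarithms are natural.

### 3.1 Overview of D1S-FW

Set $\eta=1/\sqrt T$, $\rho=1/T$ and $\mu=1-1/T$. For agent $i$ at time $t$, define

$$\psi_\ell=\mathbf e_i+\sum_{j\ne i:\ x_j^t=\ell}\mathbf e_j,\qquad \Psi(\phi)=\sum_\ell\phi(\ell)\psi_\ell\psi_\ell^\top.$$

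**Algorithm 1 (D1S-FW; Cohen and Agmon 2026).** Agent $i$ starts from a full-support strategy $\varphi_i^1$. After round $t$, she performs the following steps.

1. Compute $\widehat\nabla_i^t(\ell)=\psi_\ell^\top\Psi(\varphi_i^t)^+\psi_{x_i^t}\,v_i^t$, where $+$ denotes the pseudoinverse.
2. Set $\mathbf g_i^1=\widehat\nabla_i^1$. For $t\ge2$, set $\mathbf g_i^t=(1-\mu)(\mathbf g_i^{t-1}+\widehat\nabla_i^t-\widehat\nabla_i^{t-1})+\mu\widehat\nabla_i^t$.
3. Choose a probability vector $z_i^t$ maximizing $\langle z,\mathbf g_i^t\rangle$.
4. Set $\varphi_i^{t+1}=(1-\rho)[\varphi_i^t+\eta(z_i^t-\varphi_i^t)]+\rho\pi_i^t$.

Here $\pi_i^t$ is a *G-optimal design*: a distribution $\phi$ minimizing $\max_\ell\psi_\ell^\top\Psi(\phi)^{-1}\psi_\ell$, with the inverse taken on the span of the $\psi_\ell$. It may be mixed with the uniform distribution to give it full support. Except in Proposition 5.3 and Remark 2, $\pi_i^t$ can be any probability vector.

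Step 4 preserves full support. As $\rho=\eta^2$, it also gives

$$\big|\varphi_i^{t+1}(\ell)-\varphi_i^t(\ell)-\eta\big(z_i^t(\ell)-\varphi_i^t(\ell)\big)\big|\le\eta^2.\tag{3}$$

**Remark 1 (Step Sizes).** These are the step sizes in the published proof and in the theorem's restatement in Appendix E. The main-text statement has $t$ in place of $T$. Remark 2 shows that this reading is also false.

## 4 Distributed One-Sample Algorithm

In this section, we prove the corrected theorem. We evaluate the estimator (Section 4.1), show that the update pulls strategies toward uniform (Section 4.2), and deduce the regret bound (Section 4.3).

### 4.1 The Gradient Estimation Step

The momentum cancels, and the regression reduces to importance weighting.

**Lemma 4.1.** *For every agent $i$ and time $t$, we have $\mathbf g_i^t=\dfrac{v_i^t}{\varphi_i^t(x_i^t)}\,\mathbf e_{x_i^t}$.*

*Proof.* Step 2 rearranges to $\mathbf g_i^t-\widehat\nabla_i^t=(1-\mu)(\mathbf g_i^{t-1}-\widehat\nabla_i^{t-1})$. Hence $\mathbf g_i^t=\widehat\nabla_i^t$ by induction.

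Write $x=x_i^t$ and $\Psi=\Psi(\varphi_i^t)$. If agent $i$ is alone, then $v_i^t=0$ and both sides of the claim vanish. Otherwise, let $j$ be another member of her coalition. Then $\psi_\ell^\top\mathbf e_j=\mathbb 1\{\ell=x\}$, so $\Psi\mathbf e_j=\varphi_i^t(x)\psi_x$. By full support, every $\psi_\ell$ lies in the range of $\Psi$, onto which $\Psi^+\Psi$ projects orthogonally. Therefore

$$\varphi_i^t(x)\,\psi_\ell^\top\Psi^+\psi_x=\psi_\ell^\top\Psi^+\Psi\mathbf e_j=\psi_\ell^\top\mathbf e_j=\mathbb 1\{\ell=x\}.\qquad\square$$

### 4.2 The Frank-Wolfe Update Step

By Lemma 4.1, the set of maximal coordinates of $\mathbf g_i^t$ is

$$\{x_i^t\}\ \text{ if }v_i^t>0,\qquad [n]\ \text{ if }v_i^t=0,\qquad [n]\setminus\{x_i^t\}\ \text{ if }v_i^t<0.\tag{4}$$

Tie-breaking is **balanced** if $z_i^t=\mathbf e_\ell$, where $\ell$ minimizes $\varphi_i^t(\ell)$ over this set. This rule uses only the agent's own information.

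Near uniform play, an agent is alone with constant probability, and she then moves toward her least likely coalition. To measure this effect, define

$$w_i^t(\ell)=\exp\Big(\frac{\sqrt T}{100}\big(\varphi_i^t(\ell)-\tfrac1n\big)\Big),\qquad Y_t=\frac{\sum_{i,\ell}w_i^t(\ell)}{62n^2\sqrt T},\qquad\gamma=\frac1{6000n}.$$

The constants are not optimized.

**Lemma 4.2.** *Suppose that tie-breaking is balanced and $\sqrt T\ge100n$. Whenever all entries of $\boldsymbol\varphi^t$ are at most $1.1/n$,*

$$\mathbb E_t[Y_{t+1}]\le(1-\gamma)Y_t+\gamma/\sqrt T.$$

*Proof.* Fix an agent and omit the indices $i,t$. Let $W=\sum_\ell w(\ell)$ and $A=\langle w,\varphi\rangle$. Then $A\ge W/n$, because $A-W/n=\sum_\ell(\varphi(\ell)-\frac1n)(w(\ell)-1)$ is a sum of nonnegative terms.

Let $\ell_0$ minimize $\varphi$, so that $w(\ell_0)\le1$. Let $p_\ell^+$ and $p_\ell^-$ be the probabilities of positive and negative utility, given that the agent joins $\ell$. By (4), there are three cases:

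- If $v>0$, then $\langle w,z\rangle=w(x)$.
- If $v<0$ and $x=\ell_0$, then $\langle w,z\rangle=\min_{\ell\ne\ell_0}w(\ell)$.
- Otherwise $\ell_0$ is a maximal coordinate, so $\langle w,z\rangle=w(\ell_0)\le1$.

Each of the $n-1$ terms of $A$ with index other than $\ell_0$ is at least $\varphi(\ell_0)\min_{\ell\ne\ell_0}w(\ell)$. Hence

$$\mathbb E_t\langle w,z\rangle\le1+qA,\qquad q=\max_\ell p_\ell^++\frac{p_{\ell_0}^-}{n-1}.$$

We check that $q\le14/15$. For $n=2$, we have $q\le0.55\,[\Pr(v_{1,2}>0)+\Pr(v_{1,2}<0)]\le0.55$. For $n\ge3$, a given coalition contains no other agent with probability at least $r=(1-1.1/n)^{n-1}$, so $q\le(1-r)\frac n{n-1}$. If $n=3$, then $r>0.4$ and $q\le0.9$. If $n\ge4$, the inequality $1-y\ge e^{-y/(1-y)}$ gives $r\ge e^{-1.2}>0.3$, so $q\le0.7\cdot\frac43=\frac{14}{15}$.

By (3), the update multiplies $w(\ell)$ by at most $e^{\xi/100}$, where $\xi=z(\ell)+\eta-\varphi(\ell)$ and $|\xi|\le2$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

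$$100\,(e^{\xi/100}-1)\le\xi+0.02|\xi|\le1.02\,(z(\ell)+\eta)-0.98\,\varphi(\ell).$$

Multiply by $w(\ell)$, sum over $\ell$, and use $\eta W\le W/(100n)\le A/100$. The next total weight $W'$ satisfies

$$100\,(\mathbb E_t[W']-W)\le1.02\Big(1+\frac{14A}{15}+\frac A{100}\Big)-0.98A\le1.02-\frac A{60}\le1.02-\frac W{60n}.$$

Thus $\mathbb E_t[W']\le(1-\gamma)W+62n\gamma$. Summing over agents and dividing by $62n^2\sqrt T$ proves the lemma. $\square$

### 4.3 Nash Regret Analysis of D1S-FW

Call an initialization **near-uniform** if it has full support and all its entries are at most $1.01/n$. This includes the uniform initialization suggested by Cohen and Agmon.

**Theorem 4.3.** *Run D1S-FW with a near-uniform initialization and balanced tie-breaking. For every game, every $T\ge2$ and every $\delta\in[e^{-\sqrt T/(6000n)},1]$, with probability at least $1-\delta$,*

$$\mathcal R^T=O\big(n^2\log n\,\sqrt T\big).\tag{5}$$

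*In particular, (1) holds for these $\delta$. For every $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$\mathcal R^T=O\big(n^2\log n\,\sqrt T+n^3\log^2(1/\delta)\big).\tag{6}$$

*The implied constants are absolute.*

*Proof.* Put $s=\gamma\sqrt T$. By (2), we always have $\mathcal R^T\le nT$. This gives (5) if $s<12\log n$, and it gives (6) if $s<\log(1/\delta)$. It therefore suffices to assume $s\ge12\log n$ and prove (5) with probability at least $1-e^{-s}$. In this case $s>8$ and $\sqrt T\ge100n$.

Let $h_t=Y_t/(1+Y_t)$. Using (2) and $y_+\le e^y$,

$$\operatorname{Gap}(\boldsymbol\varphi^t)\le\min\{n,\ 12400\,n^2Y_t\}\le24800\,n^2h_t.\tag{7}$$

Let $\tau$ be the first time $t\le T$ at which an entry of $\boldsymbol\varphi^t$ exceeds $1.1/n$, or $T+1$ if there is none. For $t<\tau$, Lemma 4.2 yields

$$\mathbb E_t[1+Y_{t+1}]\le(1+Y_t)\big(1-\gamma h_t+\gamma/\sqrt T\big)\le(1+Y_t)\,e^{-\gamma(h_t-1/\sqrt T)}.$$

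So $(1+Y_t)\exp\big(\gamma\sum_{u<t}(h_u-1/\sqrt T)\big)$, stopped at $\tau$, is a supermartingale. Every initial weight is at most $e^{0.6s}$, so its initial value is $1+Y_1\le1+e^{0.6s}\le e^s$. Also $\gamma(\tau-1)/\sqrt T\le s$. By Markov's inequality, with probability at least $1-e^{-s}$,

$$(1+Y_\tau)\exp\Big(\gamma\sum_{t<\tau}h_t\Big)\le e^{3s}.\tag{8}$$

If $\tau\le T$, some weight at time $\tau$ exceeds $e^{6s}$. Since $62n^2\sqrt T=372000\,n^3s\le n^{24}e^s\le e^{3s}$, this forces $Y_\tau>e^{3s}$, contrary to (8). Hence (8) implies $\tau=T+1$ and $\sum_{t\le T}h_t\le3s/\gamma=3\sqrt T$. Summing (7) gives $\mathcal R^T=O(n^2\sqrt T)$. $\square$

#### 4.3.1 Discussion: What the Bound Means

The proof never uses the accuracy of the gradient estimate. The regret is small because the agents stay near uniform play, which is stable in every game. Theorem 4.3 therefore does not show that D1S-FW learns preferences. Section 6 addresses that goal.

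## 5 Counterexamples to the Unrestricted Bound

We now drop the three conditions one at a time. The first two examples work for **every** tie-breaking rule and share one game.

Let $n=2k\ge4$, and let all mutual utilities equal $1$. Give agent $i$ the *home* $c_i=1$ if $i\le k$, and $c_i=2$ otherwise. Put $a_i^t=1-\varphi_i^t(c_i)$ and $S_t=\sum_ia_i^t$. Agent 1 has $U_1(2)\ge k-S_t$ and $U_1(1)\le k-1+S_t$. When $S_t\le1/2$, her gap is therefore at least $(1-S_t)(1-2S_t)$. As gaps are nonnegative, in all cases

$$\operatorname{Gap}(\boldsymbol\varphi^t)\ge1-3S_t.\tag{9}$$

By (4), an agent who is at home with company has $z_i^t=\mathbf e_{c_i}$. Thus (3) gives

$$a_i^{t+1}\le(1-\eta)a_i^t+\eta\,\mathbb 1\{i\text{ is away from home or alone at time }t\}+\eta^2.\tag{10}$$

### 5.1 The Confidence Level

**Proposition 5.1.** *In this game with $n=4$, suppose that all initial probabilities are at least $p>0$. Then*

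$$\Pr\big(\mathcal R^T\ge T-24\sqrt T\big)\ge e^{-8\sqrt T/p}.$$

*Proof.* As long as everyone has always stayed at home, (10) gives $a_i^{t+1}\le(1-\eta)a_i^t+\eta^2$. Since $\eta\le3/4\le1-p$, induction yields

$$a_i^t\le b_t:=\min\{1-p,\ (1-\eta)^{t-1}+\eta\},\qquad\sum_{t\le T}b_t\le2\sqrt T.$$

Using $1-b_t\ge e^{-b_t/p}$, everyone stays at home in all rounds with probability at least $\prod_t(1-b_t)^4\ge e^{-8\sqrt T/p}$. On that event, $\sum_tS_t\le8\sqrt T$, and (9) finishes the proof. $\square$

Fix any full-support initialization and take $\delta=e^{-9\sqrt T/p}$. Bound (1) promises regret $O(\sqrt T/p)$, yet the regret is linear with probability greater than $\delta$. Hence **no fixed initialization and no tie-breaking rule makes (1) true for all $\delta$**. For $n=4$, this also shows that the range of $\log(1/\delta)$ in (5) is optimal up to a constant, and that the exponent of $\log(1/\delta)$ in (6) cannot be lowered.

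**Remark 2 (Decreasing Step Sizes).** With $\eta_t=1/\sqrt t$, $\rho_t=1/t$ and full-support designs, Lemma 4.1 is unchanged. The induction above now gives $a_i^t\le2/\sqrt t$, since $2/\sqrt t-1/t\le2/\sqrt{t+1}$. Everyone stays at home for the first 16 rounds with positive probability, and in each later round with conditional probability at least $e^{-16/\sqrt t}$. The regret is again $T-O(\sqrt T)$ with probability at least $e^{-O(\sqrt T)}$.

### 5.2 The Initialization

**Proposition 5.2.** *In the same game with any even $n\ge4$, let $T=4^{n-2}$. Take any full-support initialization with $a_i^1=1/(16n)$ for all $i$. Then $\mathcal R^T\ge T/(128n)$ with probability at least $1/2$.*

*Proof.* While $S_t\le1/4$, the $k-1$ agents who share a home with $i$ are all away with probability at most $4^{-(k-1)}=\eta$. The indicator in (10) therefore has conditional mean at most $a_i^t+\eta$. Summing over agents gives $\mathbb E_t[S_{t+1}]\le S_t+2n/T$.

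Let $m=\lceil T/(32n)\rceil$, and let $\sigma$ be the first time that $S_t>1/4$. Then

$$\mathbb E[S_{\min(\sigma,m)}]\le\frac1{16}+\frac{2n(m-1)}T\le\frac18.$$

By Markov's inequality, $\sigma>m$ with probability at least $1/2$. On that event, (9) gives $\mathcal R^T\ge m/4$. $\square$

As $\sqrt T=2^{n-2}$, this contradicts (1) at $\delta=1/4$ for large $n$.

### 5.3 The Tie-Breaking Rule

**Proposition 5.3.** *Let two agents have mutual utility $-1$, start uniformly, and break ties toward the smallest index. Then $\mathcal R^T\ge T/10-\frac65\sqrt T$ with probability at least $3/4$.*

*Proof.* Each agent's two feature vectors are linearly independent. Her design objective is thus $\max_\ell1/\phi(\ell)$, and her design is uniform.

Let $I_t$ indicate that both agents join coalition 1. By (4), both choose $z=\mathbf e_2$ if $I_t=1$, and both choose $z=\mathbf e_1$ otherwise. They therefore always have the same strategy $(p_t,1-p_t)$. Its gap is $\max\{p_t,1-p_t\}\,|2p_t-1|\ge|p_t-\frac12|$.

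Summing (3) over time gives $\sum_t(1-I_t-p_t)\le2\sqrt T$. The martingale $\sum_t(I_t-p_t^2)$ has variance at most $T/4$. By Chebyshev's inequality, it is at most $\sqrt T$ with probability at least $3/4$. On that event,

$$3\sqrt T\ge\sum_t(1-p_t-p_t^2)=\sum_t\Big[\tfrac14-\big(p_t-\tfrac12\big)\big(p_t+\tfrac32\big)\Big]\ge\frac T4-\frac52\mathcal R^T.\qquad\square$$

Thus (1) fails for two agents and $\delta=1/2$ under a standard implementation of step 3.

## 6 Distributed Explore-then-Settle Algorithm

A different algorithm meets (1) for every $\delta$ and also learns a stable partition. It uses one utility observation per agent per round and no messages, and agents take turns by index. We may assume $T\ge9n^2$, since otherwise every algorithm has $\mathcal R^T\le nT\le3n^2\sqrt T$. Set

$$J=\lfloor\sqrt T/n\rfloor,\qquad K=T-n^2J-1\ge T/2,\qquad\beta=2n^3\sqrt{\log(2n^2/\delta)/T}.$$

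**Algorithm 2 (Explore-then-Settle).**

1. All agents play uniformly for $K$ rounds. For each $j\ne i$, agent $i$ computes
$$\hat d_{i,j}=\frac1K\sum_{t\le K}\frac n{n-1}\big(n\,\mathbb 1\{x_j^t=x_i^t\}-1\big)v_i^t.$$
2. Agent $i$ takes coalition $i$ as her home, and $J$ sweeps follow. In a sweep, each agent in turn spends $n$ rounds visiting all coalitions while the others stay at home. She then moves her home to a coalition of highest estimated utility, provided that her estimated gain exceeds $2\beta$.
3. In the last round, everyone stays at home.

**Theorem 6.1.** *Algorithm 2 always has $\mathcal R^T\le2n^2\sqrt T$. With probability at least $1-\delta$, its final partition is $3\beta$-Nash stable. In particular, $O(n^6\log(n/\delta)/\varepsilon^2)$ rounds suffice for an $\varepsilon$-Nash stable partition, for any $\varepsilon\in(0,n]$.*

*Proof.* By (2), the first $K$ rounds cost nothing, and the rest cost at most $n(n^2J+1)\le2n^2\sqrt T$.

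Under uniform play, the indicators $\mathbb 1\{x_j^t=x_i^t\}$ for $j\ne i$ are independent with mean $1/n$. Hence each summand defining $\hat d_{i,j}$ has mean $d_{i,j}$. These summands are independent across rounds and lie in $[-n^2,n^2]$. Hoeffding's inequality gives

$$\Pr\big(|\hat d_{i,j}-d_{i,j}|>\beta/n\big)\le2e^{-K\beta^2/(2n^6)}\le\delta/n^2.$$

So, with probability at least $1-\delta$, the gain of every possible move is estimated within $\beta$.

On that event, each change of home has true gain greater than $\beta$. By symmetry, the sum of $d_{i,j}$ over unordered pairs sharing a home rises by exactly this gain. That sum ranges over an interval of length at most $n^2/2$. There are therefore at most $n^2/(2\beta)\le\sqrt T/(4n)<J$ changes. Some sweep has no change, and then neither does any later sweep. In the final partition, every estimated gain is at most $2\beta$, so every true gain is at most $3\beta$. $\square$

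## 7 Conclusions and Future Work

The published Nash regret theorem for D1S-FW is false in its stated generality. Under three conditions, none of which can be dropped, a stronger bound follows from an exact formula for the estimator and one supermartingale. The unrestricted bound is attainable by another algorithm.

Both of our upper bounds rely on uniform play having zero gap. A natural next step is to study algorithms restricted to pure strategies, for which exploration has a cost. We also leave open the best dependence on $n$ in Theorem 4.3.
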